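\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\priv}{\mathcal{P}^{\mathrm{priv}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Differentially Private Algorithms for Linear Queries\\ via Generic Chaining}
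\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the private release of a distribution that answers a finite class $\cQ$ of linear queries on a universe of size $k$. Accuracy is measured against the distribution $\cP$ that generated the $n$ records. Micali, Lezane and Betken bound this error through the Gaussian width $w(\cQ)$ of the class in $\RR^k$, and private multiplicative weights bounds it through $\log|\cQ|$. We show that the leading term need only involve the Gaussian width $w_\cP(\cQ)$ of the class under the unknown distribution, which is the quantity that governs the error without privacy. For every $\delta\in[0,1/3]$, we give an $(\varepsilon,\delta)$-differentially private algorithm with expected polynomial running time and expected error
\[
\cO\left(\frac{w_\cP(\cQ)}{\sqrt{n_*}}+\frac{\min\{w(\cQ),\log|\cQ|\}}{n_*}\right),
\qquad
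n_*=\frac{\varepsilon n}{\sqrt{\log k\cdot\min\{\log k,\log(1/\delta)\}}}.
\]
This contains both earlier bounds, with no additional logarithmic factor. For counting queries, a second algorithm, which is not efficient, replaces the remaining dependence on $|\cQ|$ by the VC dimension.
\end{abstract}

\section{Introduction}

Published statistics should be informative about a population while revealing little about any one person. Differential privacy \cite{DMNS} makes the second requirement precise. A convenient way to meet it is to publish one synthetic distribution, from which analysts can compute answers or draw records at no further cost in privacy.

This article asks how closely such a distribution can match the data-generating distribution $\cP$ on a class $\cQ$ of linear queries. Without privacy, the expected largest error of the empirical distribution of $n$ records is asymptotically $w_\cP(\cQ)/\sqrt n$, where $w_\cP(\cQ)$ is the Gaussian width of the centered queries in $L_2(\cP)$. The standard private guarantees use a worst-case size of $\cQ$ instead, and so gain nothing when many queries nearly agree on the population. We show that a private algorithm can attain $w_\cP(\cQ)$ without knowing $\cP$. Throughout, $k$ is the size of the data universe and
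\begin{equation}\label{eq:nstar}
\ell:=\min\{\log k,\log(1/\delta)\},\qquad n_*:=\frac{\varepsilon n}{\sqrt{\ell\log k}} .
\end{equation}

\subsection*{Related Works}

Micali, Lezane and Betken \cite{MLB} treat query release as a stochastic saddle-point problem. Their Frank--Wolfe method DPFW has rate $n^{-2/5}$. Their main bound \cite[Theorem 5]{MLB} concerns the mirror descent method DPAM and gives, for large enough $n$, population error
\begin{equation}\label{eq:mlb}
\cO\left(\frac{w^{1/2}(\cQ)\log^{1/4}(k)\log^{1/4}(1/\delta)}{\sqrt{\varepsilon n}}\right),
\end{equation}
where $w(\cQ)$ is the Gaussian width of $\cQ$ in $\RR^k$.

A single $\pm1$-valued query already makes $w(\cQ)$ at least of order $\sqrt k$. On large universes the bound to beat is therefore
\begin{equation}\label{eq:pmw}
\cO\Big(\sqrt{\log|\cQ|/n_*}\Big).
\end{equation}
For $\delta\ge1/k$ it is attained by Private Multiplicative Weights (PMW) and its variants \cite{HR,GRU,HLM}. For smaller $\delta$, including $\delta=0$, it was recently proved by Fitzsimons \cite{Fit}, and Zou \cite{Zou} gave a polynomial-time algorithm. It is tight for worst-case classes \cite{BUV,LT}.

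Several works refine the dependence on $\cQ$. The net mechanism \cite{BLR} replaces $\log|\cQ|$ by the VC dimension, at the slower rate $n^{-1/3}$. One can also run PMW on a small cover of $\cQ$, provided that the data are smooth with respect to a known measure \cite{HRS} or that public samples are available \cite{BCM}. The algorithm PREM \cite{PREM} answers queries with relative error, and \cite{BLB} adapts the PMW step size to the variance of the query. These last two works exploit the size of individual queries, whereas $w_\cP(\cQ)$ also reflects their correlations. Finally, geometric and factorization mechanisms \cite{NTZ,BBNS,ENU} are tailored to the class, with guarantees for the worst-case dataset. Chaining appears in \cite{BBNS}, where it is applied to the universe in a metric that does not depend on the data.

\subsection*{Our contributions}

Our main result, Theorem \ref{thm:main}, is an efficient $(\varepsilon,\delta)$-private algorithm whose output satisfies, for every $\cP$,
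\[
\EE\Big[\max_{q\in\cQ}\ip{q}{\cP-\priv}\Big]
=\cO\left(\frac{w_\cP(\cQ)}{\sqrt{n_*}}+\frac{\min\{w(\cQ),\log|\cQ|\}}{n_*}\right).
\]
Since $w_\cP(\cQ)^2\le\min\{4w(\cQ),2\log|\cQ|\}$, this implies \eqref{eq:mlb} for all $n$, and it implies \eqref{eq:pmw}. The earlier bounds survive only as their squares, in the second term. To our knowledge, no previous guarantee adapts to $w_\cP(\cQ)$ at the effective sample size $n_*$.

For counting queries of VC dimension $V$, the first term is $\cO(\sqrt{V/n_*})$, with no smoothness assumption and no public data. Theorem \ref{thm:vc} removes $|\cQ|$ from the second term for such classes.

We use Talagrand's generic chaining \cite{Tal} and multiplicative weights driven by private selection alone, as in \cite{Fit,Zou}. Privacy is accounted for separately at each point of the universe, in the spirit of \cite{FZ}, and for pure privacy we adapt Zou's input smoothing \cite{Zou}. The main new ingredient is an update rule that keeps the mass of the points that exhaust their privacy budget at $\cO(1/n_*)$ in expectation.

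\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{MLB}. The universe is $\cZ=\{1,\dots,k\}$ with $k\ge3$, and $\Delta_k$ is the set of distributions on it. A dataset $S_n=(z_1,\dots,z_n)$ has empirical distribution $\cP_n$. Functions and measures on $\cZ$ are vectors in $\RR^k$, and products, exponentials and positive parts of vectors are taken coordinatewise. The query class $\cQ\subset[-1,1]^k$ is finite and satisfies $\cQ=-\cQ\ne\{0\}$. We put
\[
\|x\|_\cQ:=\max_{q\in\cQ}\ip qx,\qquad h:=\log|\cQ|,\qquad w(\cQ):=\EE\|\xi\|_\cQ,\quad \xi\sim\mathcal N(0,I_k).
\]
The letter $C$ denotes a universal constant that may change between occurrences. Running times refer to the idealized model in which real arithmetic and sampling are exact and linear programs are solved in polynomial time.

Our iterates are measures $\mu\in\RR_+^k$ that need not have mass one. Let $\bar\mu:=\mu/\|\mu\|_1$, with $\bar\mu$ uniform if $\mu=0$. Define
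\[
\tilde q:=q-\ip q{\bar\mu}\one,\qquad \|g\|_\mu^2:=\ip{g^2}{\mu},\qquad d_\mu(q,q'):=\|\tilde q-\tilde q'\|_\mu .
\]
The \emph{Gaussian width of $\cQ$ under $\mu$} is
\[
w_\mu(\cQ):=\EE\max_{q\in\cQ}\sum_{z\in\cZ}\sqrt{\mu(z)}\,\tilde q(z)\,\xi_z .
\]
By the central limit theorem, $\sqrt n\,\EE\|\cP_n-\cP\|_\cQ\to w_\cP(\cQ)$ when $S_n\sim\cP^n$.

\begin{lemma}\label{lem:width}
Every $\cD\in\Delta_k$ satisfies $w_\cD(\cQ)\le\min\{2\sqrt{w(\cQ)},\sqrt{2h}\}$.
\end{lemma}

\subsection*{Differential Privacy}

Two datasets are \emph{neighboring} if one arises from the other by replacing a record.

\begin{definition}[\cite{DMNS,DR}]
An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\PP(\mathcal A(S)\in T)\le e^\varepsilon\,\PP(\mathcal A(S')\in T)+\delta$ for all neighboring $S,S'$ and all events $T$. When $\delta=0$ we call it $\varepsilon$-DP.
\end{definition}

We assume $0<\varepsilon\le1$ and $0\le\delta\le1/3$, so that $\ell\ge1$ and $n_*\le n$. We use freely that post-processing preserves privacy and that the parameters add under adaptive composition. We also use that adding independent $\mathrm{Lap}(2/(\varepsilon n))$ noise to each entry of $\cP_n$ is $\varepsilon$-DP \cite{DR}.

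\section{A testing problem}\label{sec:tests}

We replace the minimization of $\|\cP_n-\mu\|_\cQ$ by the search for a measure $\mu$ that passes a family of tests. The tests may depend on $\mu$ itself.

\begin{definition}
A \emph{test rule} assigns to each $\mu\in\RR_+^k$, measurably, a finitely supported measure $\pi_\mu$ on $\RR^k$ of total mass at most one. The points of its support are called \emph{tests}. The rule is \emph{bounded} if all tests lie in $[-1/4,1/4]^k$. For $m>0$, the \emph{score} of a vector $Y\in\RR^k$ is
\[
L_m(\mu,Y):=\sum_f\pi_\mu(f)\exp\big(m\ip fY-2m\|f\|_\mu^2\big).
\]
\end{definition}

A small score means that, on the tests, $Y$ is no larger than the sampling error of $m$ draws from $\mu$. Indeed, $e^s\le1+s+s^2$ for $|s|\le1$, so every bounded rule satisfies
\begin{equation}\label{eq:iid}
\EE\,L_n(\cP,\cP_n-\cP)\le1\qquad\text{when }S_n\sim\cP^n .
\end{equation}

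The next proposition is deterministic. It gives a rule for which a small score implies both a small error and comparable widths.

\begin{proposition}\label{prop:chain}
For every $m>0$ there is a bounded test rule, computable in time polynomial in $k$ and $|\cQ|$, with the following property. Let $\mu\in\RR_+^k$, $X\in\Delta_k$ and $Y\in\RR^k$, and put $\eta:=\log(e+L_m(\mu,Y))$ and $R:=\|X-\mu-Y\|_1$. Then
\begin{enumerate}
\item[(i)] $\|X-\bar\mu\|_\cQ\le C\eta\big(w_\mu(\cQ)/\sqrt m+h/m\big)+2R$;
\item[(ii)] each of $w_\mu(\cQ)$ and $w_X(\cQ)$ is at most twice the other plus $C\big(\eta h/\sqrt m+\sqrt{hR}\big)$.
\end{enumerate}
\end{proposition}

The tests for (i) are the links of a generic chain for $d_\mu$. The tests for (ii) are the differences of queries and their squares. Because of (ii), the algorithm never has to estimate the width of the data.

\section{Solving the testing problem: Multiplicative weights with individual budgets}\label{sec:alg}

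Algorithm \ref{alg:main} privately finds a measure of small score for any bounded test rule. Section \ref{sec:privacy} treats its privacy, Section \ref{sec:score} its score, and Section \ref{sec:overall} the resulting error.

The algorithm first subtracts a noisy histogram $a$ from $\cP_n$. What remains, after rescaling, is a vector $x\in[0,k]^k$, whatever the value of $n$. It then approximates $x$ by a ratio $y=v/u$ of two weight vectors. In each round, the exponential mechanism \cite{MT} selects a test, favoring those that $y$ fails, and both weight vectors are updated.

\begin{algorithm}[ht]
\caption{Multiplicative weights with individual budgets}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $S_n$, $(\varepsilon,\delta)$, a bounded test rule $\pi$
\State $m=n_*/240$, \ $b=4/(\varepsilon n)$, \ $\gamma=1/(2k^2)$, \ $u=v=\one$
\State Draw $\zeta(z)\sim\mathrm{Lap}(b)$ independently and set $a=(\cP_n+\zeta-b\log(k)\one)_+$\label{line:a}
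\State Let $x$ be $m(\cP_n-a)$ with each entry clipped to $[0,k]$\label{line:x}
\State Put each $z$ in the \emph{marked} set $M$ independently with probability $k^{-8}$
\State Set $\hat x(z)=x(z)$ for $z\notin M$; draw $\hat x(z)$ uniformly from $[-1,k+1]$ for $z\in M$
\Loop
\State $A=\{z:\max(u(z),v(z))\le k^3\}$, \ $y=(v/u)\one_A$, \ $\mu=a+y/m$
\State Let $\tau_1<\dots<\tau_r$ be the values of $u$ on $A$, and let $\tau_{r+1}=\infty$
\State $A_j=\{z\in A:u(z)\le\tau_j\}$ for $1\le j\le r$
\State Give the option \textsc{stop} weight $\gamma$, and give each option $(f,j)$, with $g=f\one_{A_j}$, weight
\[
\pi_\mu(f)\Big(\frac1{\tau_j}-\frac1{\tau_{j+1}}\Big)\exp\big(\ip g{\hat x-y}-\ip{g^2}{2y+\one_M}\big)
\]
\State Draw an option with probability proportional to its weight
\State If it is \textsc{stop}, \textbf{output} $\mu$ and halt
\State Otherwise set $u\gets u(1-g)$ and $v\gets v(1+g+2g^2)$
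\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the privacy loss}\label{sec:privacy}

There are too many rounds for a composition theorem to help. However, the privacy cost at a point $z$ is governed by $\sum_tg_t(z)^2$, where $g_t$ is the update of round $t$. This sum is tracked by $\log(u(z)v(z))$, and $z$ leaves the active set $A$ before the sum exceeds $\cO(\log k)$.

\begin{theorem}\label{thm:privacy}
For every bounded test rule, Algorithm \ref{alg:main} is $(\varepsilon,\delta)$-DP, and its expected number of rounds is $k^{\cO(1)}$.
\end{theorem}

The marks are needed only when $\delta<1/k$. Obtaining pure privacy by rarely perturbing the input is Zou's idea \cite{Zou}. His proof uses a bound on the sum of the conditional variances of the updates. We control only the realized squares, and the penalty $\ip{g^2}{\one_M}$ makes this sufficient.

\subsection{Bounding the score}\label{sec:score}

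Points outside $A$ are no longer fitted. It is not enough that they carry a small fraction of the data, because a set of small mass may account for all of $w_\cP(\cQ)$. This is why updates are restricted to the sublevel sets $A_j$ of $u$: points close to leaving $A$ take part in fewer updates. With the weights $1/\tau_j-1/\tau_{j+1}$, the drift of the potential $\ip ux+\|v\|_1$ is bounded by a telescoping sum, which leaves only the score of the tests on all of $A$. One supermartingale then controls both the score and the mass outside $A$.

\begin{theorem}\label{thm:score}
Fix a dataset and a bounded test rule, and let $\mu$ be the output of Algorithm \ref{alg:main}. There is a random vector $Y$, defined on the same probability space, such that
\[
\EE\,L_m(\mu,Y)\le2\qquad\text{and}\qquad\EE\|\cP_n-\mu-Y\|_1\le6/m .
\]
\end{theorem}

\subsection{Bounding the overall error}\label{sec:overall}

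We run Algorithm \ref{alg:main} with the rule of Proposition \ref{prop:chain} and release $\bar\mu$. If $w(\cQ)$ is smaller than $\log|\cQ|$, we release a projected noisy histogram instead.

\begin{theorem}[Main result]\label{thm:main}
Let $n\ge1$, $0<\varepsilon\le1$ and $0\le\delta\le1/3$. Let $n_*$ be as in \eqref{eq:nstar} and $\kappa:=\min\{w(\cQ),\log|\cQ|\}$. There is an $(\varepsilon,\delta)$-DP algorithm, with expected running time polynomial in $n$, $k$ and $|\cQ|$, whose output $\priv\in\Delta_k$ satisfies the following. For every dataset,
\begin{equation}\label{eq:emp}
\EE\|\cP_n-\priv\|_\cQ\le C\left(\frac{w_{\cP_n}(\cQ)}{\sqrt{n_*}}+\frac{\kappa}{n_*}\right).
\end{equation}
For every $\cP\in\Delta_k$ and $S_n\sim\cP^n$,
\begin{equation}\label{eq:pop}
\EE\|\cP-\priv\|_\cQ\le C\left(\frac{w_{\cP}(\cQ)}{\sqrt{n_*}}+\frac{\kappa}{n_*}\right).
\end{equation}
\end{theorem}

The error never exceeds $2$, so Lemma \ref{lem:width} and \eqref{eq:pop} bound it by $C\sqrt{\kappa/n_*}$. This recovers \eqref{eq:mlb} and \eqref{eq:pmw}. In terms of sample size, error $\alpha$ is reached with
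\[
n=\cO\left(\frac{\sqrt{\ell\log k}}{\varepsilon}\Big(\frac{w_\cP(\cQ)^2}{\alpha^2}+\frac\kappa\alpha\Big)\right).
\]
Compared with the better of the two earlier bounds, this saves a factor of order at least $\min\{\kappa/w_\cP(\cQ)^2,1/\alpha\}$.

As an example, take all linear threshold queries on $\cZ=\{0,1\}^d$. Here $\log|\cQ|=\Theta(d^2)$, while $w_\cP(\cQ)=\cO(\sqrt d)$ because the VC dimension is $d+1$. Suppressing the privacy parameters, \eqref{eq:mlb} needs $2^{\Omega(d)}$ records and \eqref{eq:pmw} needs $d^{5/2}/\alpha^2$. Theorem \ref{thm:main} needs $d^{3/2}/\alpha^2+d^{5/2}/\alpha$. If $\cP$ is supported on an unknown affine subspace of dimension $d_0\ge1$, the first term drops to $d_0\sqrt d/\alpha^2$ for the same algorithm.

\section{Removing the number of queries: Private covers for counting queries}\label{sec:vc}

For counting queries, we can shrink the second term of \eqref{eq:pop} by first finding, privately, a small cover of the class in $L_1(\cP_n)$. This calls for tests that are large on sets of very small measure. The following variant of Theorem \ref{thm:score} allows them, with a smaller $m$ and no bound on the running time.

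\begin{proposition}\label{prop:tree}
Let $\pi$ be any test rule and $m=\varepsilon n/(240\log k)$. There is an $\varepsilon$-DP algorithm with output $\mu\in\RR_+^k$ such that, for every dataset, some random vector $Y$ satisfies $\EE\|\cP_n-\mu-Y\|_1\le1/m$ and
\[
\EE\sum_f\pi_\mu(f)\exp\big(m\ip fY-m\ip{e^f-1-f}{\mu}\big)\le2e .
\]
\end{proposition}

\begin{theorem}\label{thm:vc}
Let $\cC\subset\{0,1\}^k$ have VC dimension $V\ge1$, and let $\cQ=\cC\cup(-\cC)$. There is an $(\varepsilon,\delta)$-DP algorithm such that, for every $\cP\in\Delta_k$ and $S_n\sim\cP^n$,
\[
\EE\|\cP-\priv\|_\cQ\le C\left(\sqrt{\frac V{n_*}}+\frac{V\log k\,\log\log(3k)}{\varepsilon n}\right).
\]
\end{theorem}

For linear threshold queries on $\{0,1\}^d$, the sample size becomes $d^{3/2}/\alpha^2+d^2\log(d)/\alpha$.

\section{Conclusion}

Up to a term of order $\kappa/n_*$, private synthetic data can match the rate that $n_*$ non-private samples would give, for every query class and every distribution. Table \ref{tab} compares the bounds. Known lower bounds show that $n_*$ cannot be increased in general (Appendix \ref{app:lower}).

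We do not claim that the second terms in Theorems \ref{thm:main} and \ref{thm:vc} are optimal. Nor is Theorem \ref{thm:main} optimal for each fixed class: once $n$ is very large, factorization mechanisms \cite{NTZ,ENU} have a smaller privacy error. The exponents in the running time have not been optimized.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\toprule
\textbf{Earlier methods} & \textbf{Population error}\\
\midrule
DPFW \cite{MLB} & $(\log|\cQ|/n_*)^{2/5}+D_1\sqrt{\log(k)/n}$\\
DPAM \cite{MLB} & $\sqrt{w(\cQ)/n_*}$\\
PMW \cite{HR,GRU,HLM} & $\sqrt{\log|\cQ|/n_*}$\\
Net mechanism \cite{BLR} & $(V\log(k)/(\varepsilon n))^{1/3}$, up to a logarithm\\
\midrule
\textbf{This article} & \\
\midrule
Theorem \ref{thm:main} & $w_\cP(\cQ)/\sqrt{n_*}+\min\{w(\cQ),\log|\cQ|\}/n_*$\\
Theorem \ref{thm:vc} & $\sqrt{V/n_*}+V\log k\,\log\log(3k)/(\varepsilon n)$\\
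\bottomrule
\end{tabular}
\caption{Upper bounds up to constants, written for $\delta\ge1/k$. Here $D_1$ is the $\ell_1$-diameter of $\cQ$. The rows involving $V$ concern counting queries. The last two rows also hold for $0\le\delta<1/k$.}
\label{tab}
\end{table}

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

Appendix \ref{app:aux} collects auxiliary results. Appendices \ref{app:tests}--\ref{app:vc} prove the results of Sections \ref{sec:tests}--\ref{sec:vc}, and Appendix \ref{app:lower} discusses lower bounds.

\paragraph{Notation.} We abbreviate $w=w(\cQ)$ and $w_\mu=w_\mu(\cQ)$. Recall that $h=\log|\cQ|\ge\log2$.

\section{Auxiliary results}\label{app:aux}

We rely on three standard facts \cite{Tal,Ver,Hau}. The canonical distance of a centered Gaussian process $(G_t)$ is $d(s,t)=(\EE(G_s-G_t)^2)^{1/2}$.

\begin{enumerate}
\item[(F1)] \emph{Sudakov--Fernique.} If two centered Gaussian processes on a finite set have canonical distances $d\le d'$, then $\EE\max_tG_t\le\EE\max_tG'_t$.
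\item[(F2)] \emph{Majorizing measures.} For a centered Gaussian process on a finite set $T$, the number $\EE\max_tG_t$ is within universal constant factors of
\[
\inf\max_{t\in T}\sum_{j\ge0}2^{j/2}d(t,T_j).
\]
The infimum is over sets $T_j\subset T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. In particular, the diameter of $T$ is at most $C\,\EE\max_tG_t$.
\item[(F3)] \emph{VC classes.} Let $\cC\subset\{0,1\}^k$ have VC dimension $V\ge1$. Then $|\cC|\le(k+1)^V$. For every $\cD\in\Delta_k$ and $0<r<1$, the class $\cC$ contains an $r$-net in $L_1(\cD)$ of size at most $e(V+1)(2e/r)^V$. For $\cQ=\cC\cup(-\cC)$, Dudley's inequality then gives $w_\cD\le C\sqrt V$ and $\EE\|\cP_n-\cP\|_\cQ\le C\sqrt{V/n}$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:width}]
The expected maximum of $|\cQ|$ centered Gaussians of variance at most one is at most $\sqrt{2h}$. For the other bound, dropping the centering can only increase the canonical distance, so (F1) gives $w_\cD\le\EE\max_q\sum_z\sqrt{\cD(z)}\,q(z)\xi_z$. The coordinates with $\cD(z)>1/w$ satisfy $\sqrt{\cD(z)}\le\sqrt w\,\cD(z)$ and contribute at most $\sqrt w$. By (F1), the others contribute at most $w/\sqrt w$.
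\end{proof}

Nearly optimal chains can be computed in polynomial time \cite{BDOS}. We include a short argument, based on the filtering technique of \cite{LV}. Let $J\ge1$ be the least integer with $2^{2^J}\ge|\cQ|$, and note that $2^J\le3h$.

\begin{lemma}\label{lem:nets}
Given $\mu$, one can compute in polynomial time sets $\cQ_0,\dots,\cQ_J\subset\cQ$ with $|\cQ_0|=1$, $|\cQ_j|\le2^{2^j}$, $\cQ_J=\cQ$ and
\[
\max_{q\in\cQ}\sum_{j=0}^J2^{j/2}d_\mu(q,\cQ_j)\le Cw_\mu .
\]
One can also compute $w$ up to a constant factor in polynomial time.
\end{lemma}

\begin{proof}
Consider the following linear program. For each $0\le j\le J-2$, its variables are a measure $\nu_j$ on $\cQ$ of mass at most $2^{2^j}$ and, for each $q$, a probability vector $\sigma_j(q,\cdot)\le\nu_j$. With $r_j(q)=\sum_{q'}\sigma_j(q,q')d_\mu(q,q')$, it minimizes $\max_q\sum_j2^{j/2}r_j(q)$. By (F2), its value is at most $Cw_\mu$.

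By Markov's inequality, the closed ball of radius $2r_j(q)$ around $q$ has $\nu_j$-mass at least $1/2$. Scan these balls by increasing radius, and keep a ball if it is disjoint from those already kept. Let $\cQ_{j+1}$ be the set of their centers. Then $|\cQ_{j+1}|\le2\cdot2^{2^j}\le2^{2^{j+1}}$ and $d_\mu(q,\cQ_{j+1})\le4r_j(q)$. Take $\cQ_J=\cQ$, and let $\cQ_0$ be any single query. The term $j=0$ is at most the diameter, hence at most $Cw_\mu$.

The same procedure for the Euclidean distance gives a maximal sum that is at most $Cw$ and, by (F2), at least $w/C$.
\end{proof}

The next lemma is used only for the noisy histogram.

\begin{lemma}\label{lem:sampling}
If $S_n\sim\cP^n$, then $\EE\|\cP_n-\cP\|_\cQ\le C\big(w_\cP/\sqrt n+w\sqrt{\log k}/n\big)$.
\end{lemma}

\begin{proof}
Center the queries under $\cP$. Gaussian symmetrization gives
\[
\EE\|\cP_n-\cP\|_\cQ\le\frac Cn\,\EE\max_{q\in\cQ}\sum_{i=1}^n\xi_i\tilde q(z_i).
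\]
Put $N_z=n\cP_n(z)$, $t_z=\max\{n\cP(z),\log k\}$ and $I=\{z:n\cP(z)\le\log k\}$. Let $\Gamma$ be the least number with $N_z\le\Gamma t_z$ for all $z$ and $\cP_n(I)\le\Gamma\cP(I)$. Since $\EE e^{N_z}\le e^{2t_z}$, we have $\PP(N_z\ge(3+s)t_z)\le e^{-s}/k$ for $s\ge0$. Together with $\EE\cP_n(I)=\cP(I)$, this gives $\EE\Gamma\le5$.

Let $f=q-q'$ have mean $c$ and variance $\sigma^2$ under $\cP$. Summing $c^2\le2(f(z)-c)^2+2f(z)^2$ over $I$ with weights $n\cP(z)$ gives $n\cP(I)c^2\le2n\sigma^2+2\log(k)\|f\|_2^2$. Hence
\begin{align*}
\sum_zN_z(f(z)-c)^2&\le\Gamma\big(n\sigma^2+2\log(k)\|f\|_2^2+2n\cP(I)c^2\big)\\
&\le\Gamma\big(5n\sigma^2+6\log(k)\|f\|_2^2\big).
\end{align*}
Given the sample, the left side is the squared canonical distance of the symmetrized process. By (F1), the conditional expectation of its maximum is at most $\sqrt\Gamma\,(\sqrt{5n}\,w_\cP+\sqrt{6\log k}\,w)$. Taking expectations finishes the proof.
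\end{proof}

\begin{lemma}\label{lem:pre}
Let $0<m\le\varepsilon n/8$ and $b=4/(\varepsilon n)$. Define $a$ and $x$ by lines \ref{line:a} and \ref{line:x} of Algorithm \ref{alg:main}.
\begin{enumerate}
\item[(i)] The vector $a$ is $\varepsilon/2$-DP. For fixed $a$, replacing a record changes at most two entries of $x$, each by at most $m/n$.
\item[(ii)] The vector $\rho:=\cP_n-a-x/m$ satisfies $\EE\|\rho\|_1\le1/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $a$ is a function of a Laplace histogram and clipping is $1$-Lipschitz. For (ii), note that $\cP_n(z)-a(z)=\min\{\cP_n(z),b\log k-\zeta(z)\}$, and that $|\rho(z)|$ is the distance of this number from $[0,k/m]$. Since $mb\le1/2$, we have $k/m\ge2b\log k$. Thus $|\rho(z)|\le(|\zeta(z)|-b\log k)_+$, which has mean $b/k$. Summing gives $\EE\|\rho\|_1\le b\le1/m$.
\end{proof}

\section{Proofs for the results in Section \ref{sec:tests}}\label{app:tests}

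\begin{proof}[Proof of Proposition \ref{prop:chain}]
\textbf{The rule.} Given $\mu$, take the sets of Lemma \ref{lem:nets} and put
\begin{align*}
\cG_j&=\{\tilde q-\tilde q':q\in\cQ_j,\ q'\in\cQ_{j-1}\}\qquad(1\le j\le J),\\
\cG_{J+1}&=\{\tilde q-\tilde q',\ (\tilde q-\tilde q')^2:q,q'\in\cQ\}.
\end{align*}
For $1\le j\le J+1$ we have $|\cG_j|\le4^{2^j}$, and all these functions are bounded by $16$. For each $j$ and $g\in\cG_j$, let $\pi_\mu$ put mass $e^{-3\cdot2^j}$ on each of the tests $\pm tg$, where
\[
t=\min\Big\{\frac1{64},\ \frac{\sqrt{2^j/m}}{\|g\|_\mu}\Big\}.
\]
The tests lie in $[-1/4,1/4]^k$, and the total mass is at most $2\sum_{j\ge1}(4e^{-3})^{2^j}<1$.

Each summand of $L_m(\mu,Y)$ is at most $e^\eta$, and $2mt^2\|g\|_\mu^2\le2\cdot2^j$. Hence $mt|\ip gY|\le\eta+5\cdot2^j\le6\eta2^j$, which gives
\begin{equation}\label{eq:bern}
|\ip gY|\le6\eta\Big(\|g\|_\mu\sqrt{2^j/m}+64\cdot2^j/m\Big)\qquad(g\in\cG_j).
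\end{equation}

\textbf{Part (i).} For $q\in\cQ$, let $q_j$ be a nearest point of $\cQ_j$, with $q_J=q$. Lemma \ref{lem:nets} and the triangle inequality give $\sum_{j=1}^J2^{j/2}d_\mu(q_j,q_{j-1})\le Cw_\mu$. Summing \eqref{eq:bern} along the chain yields
\[
|\ip{\tilde q-\tilde q_0}Y|\le C\eta\big(w_\mu/\sqrt m+h/m\big).
\]
The queries $q$ and $-q$ have the same $q_0$, so the same bound holds for $|\ip{\tilde q}Y|$. Since $X$ has mass one and $\ip{\tilde q}\mu=0$,
\[
\ip q{X-\bar\mu}=\ip{\tilde q}{X-\mu}\le\ip{\tilde q}Y+2R .
\]

\textbf{Part (ii).} By \eqref{eq:bern}, there is $U=C(\eta^2h/m+R)$ such that
\[
|\ip g{X-\mu}|\le\|g\|_\mu\sqrt U+U\qquad(g\in\cG_{J+1}).
\]
Fix $q,q'$, and put $g=\tilde q-\tilde q'$ and $d=d_\mu(q,q')$. Then $\|g\|_\infty\le4$, $\|g^2\|_\mu\le4d$ and $\ip g\mu=0$. Moreover, $d_X(q,q')^2=\ip{g^2}X-\ip gX^2$. Therefore
\[
|d_X(q,q')^2-d^2|\le|\ip{g^2}{X-\mu}|+4|\ip g{X-\mu}|\le8d\sqrt U+5U\le\frac{d^2}2+37U .
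\]
So each of $d_X^2$ and $d_\mu^2$ is at most twice the other plus $74U$. Let $G$ and $G'$ be the two corresponding Gaussian processes, in either order. Compare $G_q$ with $\sqrt2\,G'_q+\sqrt{37U}\,\xi'_q$, where the $\xi'_q$ are independent standard Gaussians. By (F1),
\[
\EE\max_qG_q\le\sqrt2\,\EE\max_qG'_q+\sqrt{74Uh},
\]
which proves (ii).
\end{proof}

\section{Proofs for the results in Section \ref{sec:alg}}\label{app:alg}

We associate $g=0$ with the option \textsc{stop}. The \emph{transcript} is the sequence of selected options. Together with $a$, it determines $u$, $v$, $\mu$ and the available options in every round.

\subsection{Proof of Theorem \ref{thm:privacy}: Privacy and number of rounds}

\textbf{Individual budgets.} An update multiplies $uv$ by $(1-g)(1+g+2g^2)=1+g^2-2g^3$. For $|g|\le1/4$, this factor lies between $1+g^2/2\ge e^{g^2/3}$ and $1.1$. Only points of $A$ are updated, so $1\le uv\le1.1k^6$ at all times. Consequently, along every transcript,
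\begin{equation}\label{eq:budget}
\sum_tg_t(z)^2\le3\log(1.1k^6)\le19\log k\qquad\text{for all }z .
\end{equation}
On $A$ we also have $u\ge1/v\ge k^{-3}$, and therefore $0\le y\le k^6$.

\medskip\noindent\textbf{Number of rounds.} Call an option $(f,j)$ large if $\|g\|_\infty>k^{-7}$, and small otherwise. By \eqref{eq:budget}, at most $19k^{15}\log k$ large options are selected. For a small option, the exponent in its weight is at most $k^{-7}\cdot k(k^6+1)\le2$. The small options thus have total weight at most $e^2/\tau_1\le e^2k^3$. Given that a round does not select a large option, it stops with probability at least $\gamma/(\gamma+e^2k^3)$. So the expected number of small options selected is at most $2e^2k^5$. In particular, the transcript is almost surely finite.

\medskip
By Lemma \ref{lem:pre}(i) and composition, it remains to show that the transcript is $(\varepsilon/2,\delta)$-DP for each fixed $a$. Let $x,x'$ come from neighboring datasets, and put $\theta=m/n=\varepsilon/(240\sqrt{\ell\log k})$.

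\medskip\noindent\textbf{The case $\delta\ge1/k$.} Here $\ell=\log(1/\delta)$. Condition on $M$ and on the values drawn on $M$, which are independent of the data. For an option with vector $g$, put $c=\ip g{\hat x-\hat x'}$. Then $|c|\le\theta/2$, and by \eqref{eq:budget} the selected options satisfy $\sum_tc_t^2\le76\theta^2\log k$.

Let $\EE_t$ denote expectation over the option of round $t$, given the past, under input $x$. Passing to $x'$ multiplies the weight of each option by $e^{-c}$. The log-likelihood ratio of the transcript is therefore
\[
\Lambda=\sum_t\Lambda_t,\qquad\Lambda_t=c_t+\log\EE_te^{-c}.
\]
Put $\lambda=4\ell/\varepsilon\ge1$, so that $\lambda\theta=\sqrt{\ell/\log k}/60\le1/60$. For $|s|\le1/8$ we have $e^{-s}\le1-s+s^2$ and
\[
e^{s-3s^2}\le1+s-3s^2+s^2(1-3s)^2\le1+s-s^2 .
\]
It follows that
\[
\EE_t\exp(\lambda\Lambda_t-3\lambda^2c_t^2)
\le\exp\big(\lambda\EE_tc-\lambda^2\EE_tc^2\big)\exp\big(-\lambda\EE_tc+\lambda\EE_tc^2\big)\le1 .
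\]
The running product of the factors $\exp(\lambda\Lambda_t-3\lambda^2c_t^2)$ is thus a nonnegative supermartingale. Fatou's lemma and the bound on $\sum_tc_t^2$ give
\[
\EE e^{\lambda\Lambda}\le\exp(228\lambda^2\theta^2\log k)\le e^\ell .
\]
Hence $\PP(\Lambda>\varepsilon/2)\le e^{\ell-2\ell}=\delta$, which implies $(\varepsilon/2,\delta)$-DP.

\medskip\noindent\textbf{The case $\delta<1/k$.} Here $\ell=\log k$, and we prove pure privacy. Fix a possible finite transcript and a point $z$. Condition on the marks and the values of $\hat x$ at all other points. Let $F(s)>0$ be the probability of the transcript when $z$ is unmarked and $\hat x(z)=s$. Let $F^\bullet(s)$ be the same probability when $z$ is marked. With $p=k^{-8}$, the probability of the transcript when $x(z)=s\in[0,k]$ is
\[
H(s)=(1-p)F(s)+pG,\qquad G=\frac1{k+2}\int_{-1}^{k+1}F^\bullet(s')\,ds' .
\]
Let $\EE_t$ now refer to the unmarked process at $s$. Then
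\[
D:=(\log F)'(s)=\sum_t\big(g_t(z)-\EE_tg(z)\big).
\]
For $|\sigma|\le1$ and $|g|\le1/4$ we have $e^{\sigma g-g^2}\le1+\sigma g$. With \eqref{eq:budget}, this gives
\[
\frac{F^\bullet(s+\sigma)}{F(s)}=\prod_t\frac{e^{\sigma g_t(z)-g_t(z)^2}}{\EE_te^{\sigma g(z)-g(z)^2}}\ge k^{-19}e^{\sigma D}.
\]
Integrate over an interval of length $1/2$ in $[-1,1]$ on which $\sigma D\ge|D|/2$. Since $2(k+2)\le k^3$, we obtain $pG/F(s)\ge k^{-30}e^{|D|/2}$. Hence $|D|\le60\log k+2pG/F(s)$, and
\[
|H'(s)|=(1-p)F(s)|D|\le60\log(k)(1-p)F(s)+2pG\le60\log(k)H(s).
\]
Changing $x(z)$ by at most $\theta$ therefore changes $H$ by a factor of at most $e^{60\theta\log k}$. This remains true after averaging over the conditioning. The vectors $x$ and $x'$ differ in at most two entries, so the likelihood ratio of the transcript is at most $e^{120\theta\log k}=e^{\varepsilon/2}$. \qed

\subsection{Proof of Theorem \ref{thm:score}: Upper bound on the score}

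Condition first on $\zeta$ and on the event $M=\emptyset$, so that $\hat x=x$. Define
\[
\Phi=\ip ux+\|v\|_1 .
\]
Initially $\Phi\le k^2+k\le1/\gamma$.

Fix a round and a test $f$. Put $s_0=\tau_0=0$ and
\[
s_j=\sum_{z\in A_j}\big(f(z)(x(z)-y(z))-2f(z)^2y(z)\big)\qquad(1\le j\le r).
\]
The option $(f,j)$ has weight $\pi_\mu(f)(1/\tau_j-1/\tau_{j+1})e^{s_j}$. Since $v=uy$ on $A$, it decreases $\Phi$ by
\[
\phi_j:=\ip{u}{g(x-y)-2g^2y}=\sum_{i=1}^j\tau_i(s_i-s_{i-1})=\sum_{i=1}^j(\tau_i-\tau_{i-1})(s_j-s_{i-1}).
\]
By convexity, $e^s(s-s')\ge e^s-e^{s'}$ for all real $s,s'$. Therefore
\[
e^{s_j}\phi_j\ge\sum_{i=1}^j(\tau_i-\tau_{i-1})(e^{s_j}-e^{s_{i-1}})=\sum_{i=1}^j\tau_i(e^{s_i}-e^{s_{i-1}}).
\]
Because $\sum_{j\ge i}(1/\tau_j-1/\tau_{j+1})=1/\tau_i$, summing over $j$ gives
\begin{equation}\label{eq:telescope}
\sum_{j=1}^r\Big(\frac1{\tau_j}-\frac1{\tau_{j+1}}\Big)e^{s_j}\phi_j\ \ge\ \sum_{i=1}^r(e^{s_i}-e^{s_{i-1}})=e^{s_r}-1 .
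\end{equation}
This also holds when $A=\emptyset$, with $r=0$.

Let $K=\sum_f\pi_\mu(f)e^{s_r(f)}\ge0$. By \eqref{eq:telescope}, the decreases of $\Phi$, summed over all options $(f,j)$ with their weights, total at least $K-1$. Consider the process that equals $\Phi$ until \textsc{stop} is selected, then jumps by $(K-1)/\gamma$ and stays constant. Since \textsc{stop} has weight $\gamma$, this process is a supermartingale. It is bounded below by $-1/\gamma$, and the algorithm halts almost surely. By Fatou's lemma, the values in the last round satisfy $\EE[\Phi+(K-1)/\gamma]\le1/\gamma$. Hence
\begin{equation}\label{eq:final}
\EE K\le2\qquad\text{and}\qquad\EE\Phi\le4k^2 .
\end{equation}

If $z\notin A$, then $u(z)>k^3$ or $v(z)>k^3$. As $x(z)\le k$, both cases give $x(z)\le k^{-2}(u(z)x(z)+v(z))$. By \eqref{eq:final}, the final active set satisfies $\EE\sum_{z\notin A}x(z)\le4$.

Now remove the conditioning. Using the values of the last round, define
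\[
Y=\begin{cases}(x-y)\one_A/m&\text{if }M=\emptyset,\\0&\text{otherwise.}\end{cases}
\]
If $M=\emptyset$, then $L_m(\mu,Y)\le K$ because $y\le m\mu$. Otherwise $L_m(\mu,Y)\le1$. So $\EE L_m(\mu,Y)\le2$.

Finally, with $\rho$ as in Lemma \ref{lem:pre}, we have $\cP_n-\mu-Y=\rho+(x-y-mY)/m$. If $M=\emptyset$, then $x-y-mY=x\one_{\cZ\setminus A}$. The event $M\ne\emptyset$ has probability at most $k^{-7}$, and $\|x-y\|_1\le k^7$ always holds. Therefore $\EE\|\cP_n-\mu-Y\|_1\le(1+4+1)/m$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Upper bound on the error}

We give one algorithm that satisfies both bounds with $h$ in place of $\kappa$, and one that satisfies them with $w$. By Lemma \ref{lem:nets}, the better of the two can be chosen, up to a constant factor, without looking at the data.

\medskip\noindent\textbf{The bound with $h$.} Run Algorithm \ref{alg:main} with the rule of Proposition \ref{prop:chain} for $m=n_*/240$, and output $\priv=\bar\mu$. Privacy and running time follow from Theorem \ref{thm:privacy}.

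Fix the dataset. Take $Y$ from Theorem \ref{thm:score}, and define $\eta$ and $R$ as in Proposition \ref{prop:chain} with $X=\cP_n$. Then $\EE R\le6/m$. Since $\log^2t\le t$ for $t\ge1$, also $\EE\eta^2\le e+2$. Substituting part (ii) of the proposition into part (i) gives
\[
\|\cP_n-\bar\mu\|_\cQ\le C\Big(\frac{\eta\,w_{\cP_n}}{\sqrt m}+\frac{\eta^2h}m+\eta\sqrt{\frac{hR}m}+R\Big)
\le C\Big(\frac{\eta\,w_{\cP_n}}{\sqrt m}+\frac{\eta^2h}m+R\Big).
\]
Taking expectations proves \eqref{eq:emp}.

Now let $S_n\sim\cP^n$. Apply Proposition \ref{prop:chain} again, with $n$ in place of $m$ and with $\mu=\cP$, $X=\cP_n$, $Y=\cP_n-\cP$. Here $R=0$, and $\EE\eta\le C$ by \eqref{eq:iid}. We obtain
\[
\EE\|\cP_n-\cP\|_\cQ\le C\Big(\frac{w_\cP}{\sqrt n}+\frac hn\Big),\qquad\EE\,w_{\cP_n}\le2w_\cP+\frac{Ch}{\sqrt n}.
\]
Average \eqref{eq:emp} over the sample and use the triangle inequality. Since $n_*\le n$, this proves \eqref{eq:pop}.

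\medskip\noindent\textbf{The bound with $w$.} Let $\zeta$ have independent $\mathrm{Lap}(2/(\varepsilon n))$ entries. Let $\priv$ minimize $\|\cD-\cP_n-\zeta\|_\cQ$ over $\cD\in\Delta_k$, which is a linear program. This is $\varepsilon$-DP, and $\|\cP_n-\priv\|_\cQ\le2\|\zeta\|_\cQ$.

A standard Laplace variable has the law of $\sqrt{2E_z}\,\xi_z$, where $E_z$ is a standard exponential variable independent of $\xi_z$. Conditioning on the $E_z$ and using (F1),
\[
\EE\|\zeta\|_\cQ\le\frac{2w}{\varepsilon n}\,\EE\sqrt{2\max_zE_z}\le\frac{Cw\sqrt{\log k}}{\varepsilon n}\le\frac{Cw}{n_*}.
\]
This proves \eqref{eq:emp}. Adding the bound of Lemma \ref{lem:sampling} proves \eqref{eq:pop}. \qed

\section{Proofs for the results in Section \ref{sec:vc}}\label{app:vc}

\begin{proof}[Proof of Proposition \ref{prop:tree}]
Define $a$ and $x$ as in Lemma \ref{lem:pre}. To each finite sequence $\omega$ of tests we attach a vector $y_\omega\in[1/k,k]^k$, the measure $\mu_\omega=a+y_\omega/m$ and a weight $\nu(\omega)$. The empty sequence has $y=\one$ and weight one. When a test $f$ is appended to $\omega$, let $y_{\omega f}$ be $y_\omega e^f$ clipped to $[1/k,k]$, and let $\nu(\omega f)=\nu(\omega)\pi_{\mu_\omega}(f)/2$. The weights depend on the data only through $a$, and they sum to at most $2$.

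Put $\Psi(y)=\ip{\log y}x-\|y\|_1$. Draw $\omega$ with probability $p(\omega)$ proportional to $\nu(\omega)e^{\Psi(y_\omega)}$, and output $\mu=\mu_\omega$. For fixed $a$, replacing a record changes each $\Psi(y_\omega)$ by at most $2(m/n)\log k$. It thus changes $\log p(\omega)$ by at most $4(m/n)\log k\le\varepsilon/2$. With Lemma \ref{lem:pre}(i), the algorithm is $\varepsilon$-DP.

Let $Y=(x-y_\omega)/m$. The first bound is Lemma \ref{lem:pre}(ii). For the second, note that lowering an entry of $y$ to $k$ cannot decrease $\Psi$, because $x\le k$. Raising an entry to $1/k$ decreases $\Psi$ by at most $1/k$. So $\Psi(y_{\omega f})\ge\Psi(y_\omega e^f)-1$, which gives
\[
p(\omega f)\ge p(\omega)\,\frac{\pi_{\mu_\omega}(f)}{2e}\exp\big(\ip f{x-y_\omega}-\ip{e^f-1-f}{y_\omega}\big).
\]
Sum over all $\omega$ and $f$. The left side sums to at most one. The claim follows because $e^f-1-f\ge0$ and $y_\omega\le m\mu_\omega$.
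\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vc}]
Put $m=\varepsilon n/(480\log k)$. We may assume $m\ge V$, since otherwise the bound is trivial. Then $n_*\ge480V$. Put $s_j=2^j\log(n_*/V)\ge2^j$, and let $N\ge0$ be the least integer with $s_N\ge\log k$. Then $N\le C\log\log(3k)$.

\textbf{A private cover.} Given $\mu$, let $\cC_j\subset\cC$ be a smallest $e^{-2s_j}$-net in $L_1(\bar\mu)$ for $j<N$, and let $\cC_N=\cC$. By (F3), $\log|\cC_j|\le CVs_j$ for all $j\le N$. For $q\in\cC$, let $q_j$ be a nearest point of $\cC_j$, with $q_N=q$. For $j<N$, put
\[
\cG_j=\{|q_{j+1}-q_j|:q\in\cC\}.
\]
Then $\log|\cG_j|\le CVs_j$. Every $g\in\cG_j$ is $\{0,1\}$-valued and has $\ip g{\bar\mu}\le2e^{-2s_j}$. Let $\pi_\mu$ put mass $1/2$ on the test $-\one$ and, for each $j<N$, spread mass $2^{-j-2}$ evenly over the tests $s_jg$ with $g\in\cG_j$.

Apply Proposition \ref{prop:tree} to this rule with privacy parameter $\varepsilon/2$. Let $L$ be the sum appearing there, $\eta=\log(e+L)$ and $R=\|\cP_n-\mu-Y\|_1$. Then $\EE\eta\le C$ and $\EE R\le1/m$.

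The test $-\one$ gives $\ip{-\one}Y\le\|\mu\|_1/e+2\eta/m$. On the other hand, $\ip{-\one}Y\ge\|\mu\|_1-1-R$. Since $m\ge1$, it follows that $\EE\|\mu\|_1\le C$. The test $s_jg$ gives
\[
ms_j\ip gY\le me^{s_j}\ip g\mu+CVs_j+\eta ,
\]
and therefore
\[
\ip g{\cP_n}\le\ip g\mu+\ip gY+R\le4e^{-s_j}\|\mu\|_1+\frac{CV+\eta}m+R .
\]
Sum over $j<N$, using $|q-q_0|\le\sum_j|q_{j+1}-q_j|$ and $\sum_je^{-s_j}\le2V/n_*$. This yields
\begin{equation}\label{eq:cover}
\EE\max_{q\in\cC}\ip{|q-q_0|}{\cP_n}\le C\Big(\frac V{n_*}+\frac{NV}m\Big).
\end{equation}

\textbf{Release on the cover.} Apply Theorem \ref{thm:main} to $\cC_0\cup(-\cC_0)$ with parameters $(\varepsilon/2,\delta)$, and call the output $\cD$. (If $\cC_0=\{0\}$, any fixed $\cD$ will do.) By \eqref{eq:emp} and (F3), conditionally on the first stage,
\begin{equation}\label{eq:oncover}
\EE\max_{q\in\cC}|\ip{q_0}{\cP_n-\cD}|\le C\Big(\sqrt{\frac V{n_*}}+\frac{V\log(n_*/V)}{n_*}\Big)\le C\sqrt{\frac V{n_*}} .
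\end{equation}
Let $\priv$ minimize $\max_{q\in\cC}|\ip q{\cD'}-\ip{q_0}{\cD}|$ over $\cD'\in\Delta_k$. The whole procedure is $(\varepsilon,\delta)$-DP by composition. Since $\cP_n$ is feasible, $\|\cP_n-\priv\|_\cQ$ is at most twice the objective at $\cP_n$. The expectation of that objective is bounded by the sum of \eqref{eq:cover} and \eqref{eq:oncover}. Adding the sampling error $C\sqrt{V/n}$ from (F3) completes the proof.
\end{proof}

\section{Private lower bounds}\label{app:lower}

This section relates our bounds to known lower bounds. It is not used in the proofs above.

Lyu and Talwar \cite[Theorems 4 and 8]{LT}, sharpening \cite{BUV}, construct classes of $\pm1$-valued queries for which empirical error $\alpha$ requires
\[
n=\Omega\left(\frac{\sqrt{\log k\,\log(1/\delta)}\,\log|\cQ|}{\varepsilon\alpha^2}\right)
\]
records, in the range of parameters specified there. Inequality \eqref{eq:emp} gives error $C\sqrt{\log|\cQ|/n_*}$ for every class. In that range, $n_*$ in \eqref{eq:emp} therefore cannot be increased by more than a constant factor.

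The same holds for \eqref{eq:pop}, by the following resampling lemma \cite{BNSV}. Suppose an algorithm is $(\varepsilon,\delta)$-DP on $n$ records, with $\varepsilon\le1$. Running it on $n$ records drawn with replacement from a dataset of size $n'\ge2n$ is then $(6\varepsilon n/n',\,4e^{6\varepsilon n/n'}n\delta/n')$-DP. With $n'=12n$, a population guarantee for all $\cP$ becomes an $(\varepsilon,\delta)$-DP empirical guarantee for all datasets of size $12n$.

Some additive term is necessary in Theorem \ref{thm:main}. Point masses have $w_\cP(\cQ)=0$, and an $\varepsilon$-DP algorithm cannot have zero error on two point masses that $\cQ$ distinguishes. We leave the optimal form of this term open.

\end{document}
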